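\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
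\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\lifts}{\rightsquigarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\diag}{diag}

\title{The number of poll directions needed at a saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the cosine measure of a set exceeds the cosine measure of a function at a point, then every rotation of the set contains a descent direction. At a saddle point this test can require exponentially many directions when far fewer would do. We determine how many are needed. Consider an indefinite quadratic form on $\R^n$ of rank $r$ whose nonzero eigenvalues have comparable moduli and whose trace is at least a fixed positive multiple of its Frobenius norm. Let $\mu$ be the fraction of the sphere occupied by its descent directions. We prove that the smallest set containing a descent direction in every orientation has $nr/\mu$ elements, up to a power of $\log(n/\mu)$. We also treat all signatures of the form with $p$ eigenvalues $1$ and $q=n-p$ eigenvalues $-1$, whose cosine measure is always $1/\sqrt2$. The number of directions has order $n$ when $p=q$ and order $n^2$ when $p-q$ has order $\sqrt n$. In between it is $n(p-q)^2$, up to a factor $\log^2 n$. The lower bounds hold for arbitrary sets of directions. They come from a matrix diffusion whose spectrum has no martingale part, followed by a one-sided rounding of its eigenvalues.
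\end{abstract}

\noindent\textbf{Keywords} Cosine measure $\cdot$ Descent directions $\cdot$ Saddle points $\cdot$ Direct search $\cdot$ Discrepancy

\section{Introduction}\label{sec:intro}

A \emph{direct search method} tries to improve its current point by evaluating the objective along a finite set of \emph{poll directions}; see \cite{survey} for a survey. Each direction costs a function evaluation, so the size of this set matters. At a point of $\R^n$ with an unknown nonzero gradient, $n+1$ directions are necessary and sufficient to guarantee descent \cite{Davis}.

Hare, Jarry-Bolduc and Planiden \cite{HJP} asked what can be guaranteed when the gradient vanishes or does not exist. They defined the \emph{cosine measure of a function} and proved that a set with a larger cosine measure contains a descent direction however it is rotated. They also observed that the converse fails: three equally spaced directions always suffice for $x_1^2-x_2^2$ at the origin, although they do not pass the test. This example raises the question of how many directions a saddle really needs.

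The main goal of this paper is to answer that question for well-conditioned saddles. Let $\nu(\bH)$ be the least size of a set every rotation of which contains a descent direction of $\x^\top\bH\x$ at the origin. Let $\mu$ be the normalized measure of the descent directions. If $\bH$ is indefinite of rank $r$, its nonzero eigenvalues have comparable moduli, and $\tr\bH$ is at least a fixed positive multiple of $\|\bH\|_F$, then Theorem~\ref{thm:main} gives
\[
 \frac{c\,nr}{\mu\,\log^{36}(2n/\mu)}\ \le\ \nu(\bH)\ \le\ \frac{C\,nr\log(2/\mu)}{\mu}.
\]
Independent random directions find descent after $1/\mu$ trials on average. A guarantee therefore costs an extra factor of about $nr$, the number of parameters of a matrix of rank $r$, and no arrangement of the directions avoids this cost.

A second result describes what happens as the trace falls to zero. For the form with $p$ eigenvalues $1$ and $q=n-p$ eigenvalues $-1$, Theorem~\ref{thm:standard} shows that $\nu$ is about $n(1+(p-q)^2)$ for $0\le p-q\le\sqrt n$, with the exact order at both ends. Across this range $\nu$ grows from order $n$ to order $n^2$, while the cosine measure does not change and $\mu$ stays between two positive constants.

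The behaviour of direct search at saddles was studied in \cite{Abramson}. The methods of \cite{GRV,HareRoyer} detect negative curvature by assembling entries of the Hessian, with up to order $n^2$ evaluations. Those works do not give lower bounds on the size of a set that must itself contain a descent direction. The closest such bounds that we know concern circular cones, where the problem is to cover a sphere by equal caps \cite{BW,LSS}. Jones and McPartlon \cite{JM} used discrepancy methods to prove that $n/\mu$ caps are needed, up to a logarithm, when the caps are not too small. We know of no earlier lower bound in which $\nu\mu$ exceeds order $n$.

The upper bound displayed above is a standard use of $\varepsilon$-nets \cite{HW}, and our contribution there is the lower bound. Its proof borrows two ideas from discrepancy theory: the walk of Lovett and Meka \cite{LM}, which freezes a constraint when it becomes tight, and the binary rounding of Lov\'asz, Spencer and Vesztergombi \cite{LSV}. The new difficulty is that the final matrix must have exactly the prescribed eigenvalues, which is a nonconvex condition.

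The paper proceeds as follows. Section~\ref{sec:prel} fixes notation and recalls background results. Section~\ref{sec:poll} defines the poll number and gives elementary bounds. Section~\ref{sec:construct} constructs a rotation of a saddle at which a given set fails. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:standard} treats the forms with eigenvalues $\pm1$. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prel}

Vectors and matrices are written in bold, and $n\ge2$. The Euclidean norm of a vector and the operator norm of a matrix are written $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $[\bB,\bX]=\bB\bX-\bX\bB$. The eigenvalues of a symmetric matrix $\bX$, in decreasing order, form the vector $\lam(\bX)$. A \emph{rotation of $\bH$} is a matrix $\bR^\top\bH\bR$ with $\bR$ orthogonal. We say that $\bX$ is \emph{nonnegative on} a set $\Set$ if $\dd^\top\bX\dd\ge0$ for all $\dd\in\Set$.

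The letters $c,C$ denote positive constants, and $a\lesssim b$ means $a\le Cb$. Constants are absolute, except that they may depend on $\kappa$ in statements involving that parameter.

\begin{definition}[Cosine measure \cite{HJP}]
The \emph{cosine measure} of a non-empty set $\Set$ of unit vectors is
$\cm(\Set)=\min_{\|\vv\|=1}\sup_{\dd\in\Set}\vv^\top\dd$.
A unit vector $\dd$ is a \emph{descent direction} of $f$ at $\x$ if $f(\x+t\dd)<f(\x)$ for all small $t>0$. If some unit vector is not a descent direction, then $\cm(f;\x)$ is the cosine measure of the set of all such vectors.
\end{definition}

We use two facts about eigenvalues \cite{HJ}. Mirsky's inequality gives $\|\lam(\bX)-\lam(\bY)\|_1\le\|\bX-\bY\|_*$. Ostrowski's theorem gives the following. If $\bB\in\R^{n\times r}$ has $r$ singular values in $[\alpha,\beta]$, with $\alpha>0$, and $\lambda_1,\dots,\lambda_r\ne0$, then the nonzero eigenvalues of $\bB\diag(\lambda_i)\bB^\top$ are $\theta_i\lambda_i$ with $\theta_i\in[\alpha^2,\beta^2]$. Standard facts about continuous martingales can be found in \cite{RY}.

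Throughout, $g_1,g_2,\dots$ are independent standard Gaussian variables. The estimate $\log\E e^{u(g_1^2-1)}\le u^2/(1-2|u|)$, valid for $|u|<1/2$, gives as in \cite{LaurentMassart}
\begin{equation}\label{eq:tail}
 \Prob\Big(\sum_i y_ig_i^2<0\Big)\le e^{-\ell}
 \qquad\text{whenever}\qquad
 \sum_i y_i\ge2\sqrt\ell\,\|\y\|+2\ell\,\|\y\|_\infty .
\end{equation}

\section{Poll number of a saddle}\label{sec:poll}

In this section, we define the quantity to be estimated. The descent directions of $f(\x)=\x^\top\bH\x$ at $\zero$ are the unit vectors with $\dd^\top\bH\dd<0$.

\begin{definition}[Poll number and solid angle]
Let $\bH\in\R^{n\times n}$ be symmetric and indefinite. The \emph{poll number} $\nu(\bH)$ is the least cardinality of a set $\Set$ of unit vectors on which no rotation of $\bH$ is nonnegative. The \emph{solid angle} of $\bH$ is $\mu(\bH)=\Prob(\sum_i\lambda_i(\bH)g_i^2<0)$.
\end{definition}

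Thus $\nu(\bH)$ is the size of the smallest poll set that succeeds when the eigenvalues are known and the eigenvectors are not. The solid angle is the probability that a uniformly random direction is a descent direction. Upper bounds on $\nu(\bH)$ also apply to every $\mathcal C^2$ function with a critical point whose Hessian is $\bH$.

\begin{example}[Standard saddles]\label{ex:standard}
For $p,q\ge1$ with $p+q=n$, let $\bJ_{p,q}=\diag(\bI_p,-\bI_q)$ and $f(\x)=\x^\top\bJ_{p,q}\x$. A unit vector $(\y,\z)\in\R^p\times\R^q$ with $\|\y\|<\|\z\|$ has inner product $(\|\y\|+\|\z\|)/\sqrt2$ with the nearest non-descent direction. Hence $\cm(f;\zero)=1/\sqrt2$ for all $p$ and $q$. A cap of angular radius $\pi/4$ has measure at most $2^{-(n+1)/2}$ \cite[Lemma 2.1]{LSS}. So any set that passes the test $\cm(\Set)>\cm(f;\zero)$ has more than $2^{n/2}$ elements.
\end{example}

\begin{proposition}\label{prop:easy}
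If $\bH$ is indefinite with rank $r$ and solid angle $\mu$, then
\[
 \frac1\mu\le\nu(\bH)\le\frac{C\,nr\log(2/\mu)}{\mu}.
\]
\end{proposition}

\begin{proof}
A uniformly random rotation of a set of $N$ unit vectors contains $N\mu$ descent directions on average. This gives the lower bound.

Every rotation of $\bH$ has the form $\sum_{i\le r}\pm\vv_i\vv_i^\top$ with fixed signs. Its value at a given $\dd$ is a quadratic polynomial in the $nr$ entries of the $\vv_i$. By Warren's theorem \cite{Warren}, $m\ge nr$ such polynomials have at most $(Cm/(nr))^{nr}$ sign patterns. The descent sets of the rotations of $\bH$ therefore have VC-dimension $v\lesssim nr$. By the $\varepsilon$-net theorem \cite{HW}, some $Cv\mu^{-1}\log(2/\mu)$ points meet all of them.
\end{proof}

\section{Constructing a rotation at which a poll set fails}\label{sec:construct}

Throughout this section, $\Set$ is a set of $N$ unit vectors in $\R^n$. We seek a rotation of $\bH$ that is nonnegative on $\Set$. We first find a matrix with nearly the right eigenvalues, and then correct them.

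\subsection{A matrix with nearly the right eigenvalues}

\begin{proposition}\label{prop:diffusion}
Let $\bA\ne\zero$ be symmetric with $\tr\bA=0$, and let $1/n\le\tau\le(\|\bA\|_F/\|\bA\|)^{1/3}$. There is a symmetric matrix $\bX$ with trace zero and with all eigenvalues in $[\lambda_n(\bA),\lambda_1(\bA)]$ such that
\[
 \dd^\top\bX\dd\ge-\frac{\tau\|\bA\|_F}{n}\quad\text{for all }\dd\in\Set,
 \qquad
 \|\lam(\bX)-\lam(\bA)\|_1\le 66\,\|\bA\|\,\frac{N\log n}{n}\,e^{-\tau^2/4}.
\]
\end{proposition}

\begin{proof}
Put $\rho=\|\bA\|$ and $b=\tau\|\bA\|_F/n$. Give the space of skew-symmetric matrices the Euclidean norm $|\bB|=\|\bB\|_F/\sqrt2$, and let $(\bE_a)$ be an orthonormal basis. For symmetric $\bX$ with trace zero,
\begin{equation}\label{eq:identities}
 \sum_a[\bE_a,[\bE_a,\bX]]=-2n\bX,\qquad
 \sum_a[\bE_a,\bX]^2=n\bX^2+\|\bX\|_F^2\,\bI .
\end{equation}
Both sums are independent of the basis, so it suffices to check this for diagonal $\bX$ and the basis $\ee_i\ee_j^\top-\ee_j\ee_i^\top$, $i<j$. For symmetric $\bY$, let $\bU(\dd,\bY)$ be the skew-symmetric matrix representing the functional $\bB\mapsto\dd^\top[\bB,\bY]\dd=2\dd^\top\bB\bY\dd$. Then
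\begin{equation}\label{eq:grad}
 |\bU(\dd,\bY)|\le2\|\bY\dd\|.
\end{equation}

\emph{Step 1: the process.} Time runs from $t_0=-3\log n$ to $0$, and $\bX_{t_0}=e^{t_0}\bA$. A direction $\dd\in\Set$ is \emph{frozen} from the first time that $\dd^\top\bX_t\dd\le-b$. Let $F_t$ be the set of frozen directions. Since $\rho n^{-3}<b$, the set $F_{t_0}$ is empty. Fix $\varepsilon>0$ and define the following contraction of the space of skew-symmetric matrices:
\[
 \Gamma_t=\Big(\mathrm{Id}+\varepsilon^{-1}\sum_{\dd\in F_t}\bU(\dd,\bX_t)\otimes\bU(\dd,\bX_t)\Big)^{-1/2}.
\]
Note that $\tr(\mathrm{Id}-\Gamma_t^2)\le|F_t|$, and that $|\Gamma_t\bU(\dd,\bX_t)|^2\le\varepsilon$ for $\dd\in F_t$. Let $\bW_t$ be a standard Brownian motion in the same space, and consider the It\^o equation
\[
 d\bX_t=n^{-1/2}\,[\Gamma_t\,d\bW_t,\bX_t].
\]
There are at most $N$ freezing times. Between them the coefficient is smooth in $\bX_t$ and has linear growth, so the solution exists on $[t_0,0]$. It is symmetric with trace zero.

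\emph{Step 2: the eigenvalues.} Put $\bB_a=\Gamma_t\bE_a$. Define a moving frame by $\bR_{t_0}=\bI$ and
\[
 d\bR_t=\Big(n^{-1/2}\Gamma_t\,d\bW_t+\frac1{2n}\sum_a\bB_a^2\,dt\Big)\bR_t .
\]
It\^o's formula shows that $\bR_t$ is orthogonal and that
\[
 d(\bR_t^\top\bX_t\bR_t)=-\frac1{2n}\,\bR_t^\top\sum_a[\bB_a,[\bB_a,\bX_t]]\,\bR_t\,dt ,
\]
because the martingale terms cancel. By \eqref{eq:identities}, the matrix $\bZ_t=e^{-t}\bR_t^\top\bX_t\bR_t$ satisfies $\bZ_{t_0}=\bA$ and
\[
 \dot\bZ_t=\frac1{2n}\sum_a[\bD_a,[\bD_a,\bZ_t]],
 \qquad\text{where }\bD_a=\bR_t^\top\big((\mathrm{Id}-\Gamma_t^2)^{1/2}\bE_a\big)\bR_t .
\]
Here the $\bD_a$ are skew-symmetric and $\sum_a\|\bD_a\|_F^2\le2|F_t|$.

If $\bD$ is skew-symmetric and $\vv$ is a unit eigenvector for $\lambda_1(\bZ)$, then
\[
 \vv^\top[\bD,[\bD,\bZ]]\vv=2(\bD\vv)^\top(\bZ-\lambda_1(\bZ)\bI)(\bD\vv)\le0 .
\]
So $\lambda_1(\bZ_t)$ is nonincreasing, and likewise $\lambda_n(\bZ_t)$ is nondecreasing. Also $\|\bZ_t\|_F$ is nonincreasing, since $\tr(\bZ[\bD,[\bD,\bZ]])=-\|[\bD,\bZ]\|_F^2$. Thus the eigenvalues of $\bX_0$ lie in the required interval, and
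\begin{equation}\label{eq:norms}
 \|\bX_t\|\le e^t\rho,\qquad\|\bX_t\|_F\le e^t\|\bA\|_F .
\end{equation}
Finally, $\|[\bD,[\bD,\bZ]]\|_*\le4\|\bD\|_F^2\|\bZ\|$, so $\|\dot\bZ_t\|_*\le4\rho|F_t|/n$. Mirsky's inequality gives
\begin{equation}\label{eq:mismatch}
 \|\lam(\bX_0)-\lam(\bA)\|_1\le\|\bZ_0-\bA\|_*\le\frac{12\rho\,|F_0|\log n}{n}.
\end{equation}

\emph{Step 3: few directions freeze.} Fix $\dd\in\Set$ and put
\[
 k=\frac{\tau^2n}{2\|\bA\|_F^2},\qquad
 \theta=\frac{\tau n}{2\|\bA\|_F}-k\rho,\qquad
 \beta_t=k(e^{-t}-1).
\]
The hypothesis on $\tau$ gives $\tau\rho\le\|\bA\|_F$, so $\theta\ge0$. Also $2(\theta+k\rho)^2/n=k$. Let $v_t=\|\bX_t\dd\|^2$ and
\[
 \xi_t=-\theta\,\dd^\top\bX_t\dd+\beta_tv_t+\frac{\tau^2}{4}(1-e^t)^2 .
\]
The martingale part of $dv_t$ is $n^{-1/2}\dd^\top[\Gamma_t\,d\bW_t,\bX_t^2]\dd$. Since $\Gamma_t$ is a contraction, \eqref{eq:identities} and \eqref{eq:norms} bound the drift of $v_t$:
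\[
 \frac1n\sum_a\|[\bB_a,\bX_t]\dd\|^2\le v_t+\frac{e^{2t}\|\bA\|_F^2}{n}.
\]
We have $\dot\beta_t+\beta_t=-k$, and the last term of $\xi_t$ has derivative $-\beta_te^{2t}\|\bA\|_F^2/n$. The drift of $\xi_t$ is therefore at most $-kv_t$. By \eqref{eq:grad} and the bound $\beta_t\|\bX_t\|\le k\rho$, the quadratic variation of $\xi_t$ grows at rate at most
\[
 \frac4n\,\|(\theta\bI-\beta_t\bX_t)\bX_t\dd\|^2\le\frac4n(\theta+k\rho)^2v_t=2kv_t .
\]
Hence $e^{\xi_t}$ is a supermartingale. At the start,
$\xi_{t_0}\le(\theta+k\rho)\rho n^{-3}+\tau^2/4\le1/2+\tau^2/4$.
At the time when $\dd$ freezes,
\[
 \xi_t\ge\theta b=\frac{\tau^2}2-\frac{\tau^3\rho}{2\|\bA\|_F}\ge\frac{\tau^2}{2}-\frac12 .
\]
By the maximal inequality, $\Prob(\dd\in F_0)\le e^{1-\tau^2/4}$.

It follows that $|F_0|\le2eNe^{-\tau^2/4}$ with probability at least $1/2$. On this event, \eqref{eq:mismatch} gives the required bound on the eigenvalues. After $\dd$ freezes, the martingale $\dd^\top\bX_t\dd$ gains quadratic variation at most $3\varepsilon\log n$. So, with probability tending to $1$ as $\varepsilon\to0$, we have $\dd^\top\bX_0\dd\ge-b-\varepsilon^{1/4}$ for all $\dd\in\Set$. For each small $\varepsilon$, choose an outcome with both properties. Any limit point of the resulting matrices $\bX_0$ is the required $\bX$.
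\end{proof}

\subsection{Correcting the eigenvalues}

Fix $\ell\ge\max\{1,\log(2N)\}$. We show that an error of total size $s$ in the eigenvalues can be repaired by adding only about $\sqrt{\ell s}$ to the trace. Eigenvalue lists are considered up to order, and $\Sigma\x$ denotes the sum of the entries of $\x$.

\begin{definition}[Lifting]
For $\x,\y\in\R^m$, we write $\x\lifts\y$ if the following holds. For every set of at most $N$ vectors in $\R^m$ and every symmetric $\bX$ with eigenvalues $\x$, there is a symmetric $\bY$ with eigenvalues $\y$ such that $\bY-\bX$ is nonnegative on the set.
\end{definition}

This relation is transitive. It holds whenever $\x\le\y$ entrywise, as we may keep the eigenvectors. It is preserved when one increasing affine map is applied to all entries of $\x$ and $\y$. It may also be applied to part of a list, by projecting the vectors onto the corresponding invariant subspace of $\bX$.

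\begin{lemma}\label{lem:split}
The following hold in $\R^m$.
\begin{enumerate}[(i)]
\item If $\Sigma\y\ge2\sqrt\ell\,\|\y\|+2\ell\|\y\|_\infty$, then $\zero\lifts\y$.
\item There is $\y\in\{-1,1\}^m$ with $\zero\lifts\y$ and $0\le\Sigma\y\le6\sqrt{\ell m}$.
\item If $\y\in[u,u+h]^m$, then there is $u'\in[u,u+h]$ with $(u',\dots,u')\lifts\y$ and $0\le\Sigma\y-mu'\le4h\sqrt{\ell m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:tail}, a uniformly random rotation of $\diag(\y)$ is negative at a given vector with probability at most $1/(2N)$. Apply the union bound.

(ii) If $m\le6\sqrt{\ell m}$, take every entry equal to $1$. Otherwise $\ell\le m$, and we can choose $\y$ with $4\sqrt{\ell m}\le\Sigma\y\le4\sqrt{\ell m}+2$. Then (i) applies.

(iii) Let $u'=\max\{u,\ \Sigma\y/m-4h\sqrt{\ell/m}\}$. If $u'=u$, then the constant list is entrywise at most $\y$. Otherwise $\ell\le m$, and (i) applies to the list $(y_i-u')$.
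\end{proof}

\begin{lemma}\label{lem:round}
Let $\x\in[0,1]^m$ and $s=\sum_i\min\{x_i,1-x_i\}$. There is $\y\in\{0,1\}^m$ with $\x\lifts\y$ and
$0\le\Sigma\y-\Sigma\x\lesssim\sqrt{\ell s}+\ell$.
\end{lemma}

\begin{proof}
Choose $J$ with $2^J\ge m$ and round each entry up to a multiple of $2^{-J}$. This adds at most $1$ to the sum. Then, for $k=J,\dots,1$, group the entries that are odd multiples of $2^{-k}$ by their value. In each group, change every entry by $\pm2^{-k}$ using Lemma~\ref{lem:split}(ii). The final list $\y$ lies in $\{0,1\}^m$, and $\x\lifts\y$. No step decreases the sum. Put $\delta=\Sigma\y-\Sigma\x$.

The function $\phi(x)=\min\{x,1-x\}$ is concave and $1$-Lipschitz. Pairing the decreased entries of a group with increased ones shows that each step adds no more to $\sum_i\phi(x_i)$ than it adds to $\sum_ix_i$. So $\sum_i\phi(x_i)\le s+\delta$ throughout.

At stage $k$, let a group $G$ have $m_G$ entries, with $\phi$-value $j_G2^{-k}$. The $j_G$ are integers in $[1,2^{k-1}]$, and each occurs at most twice. Thus $\sum_G1/j_G\le2k$ and $\sum_Gm_Gj_G\le2^k(s+\delta)$. By the Cauchy--Schwarz inequality, stage $k$ adds at most
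\[
 6\cdot2^{-k}\sum_G\sqrt{\ell m_G}\le6\sqrt{2k\,2^{-k}}\,\sqrt{\ell(s+\delta)}
\]
to the sum. Summing over $k$ gives $\delta\le1+C\sqrt{\ell(s+\delta)}$, which implies the claim.
\end{proof}

We now combine the two stages. Before running the diffusion, we replace a few of the target eigenvalues by zeros. These zeros later absorb the errors that rounding makes in the multiplicities.

\begin{proposition}\label{prop:few}
For each $\kappa\ge1$ there are $c_0,C_0>0$ with the following property. Let $\lam\in\R^n$ have $r$ nonzero entries, with moduli in $[1,\kappa]$. Suppose that these entries take at most $K$ values, any two of which differ by at least $\gamma\in(0,1]$. Let $T=\Sigma\lam\le c_0r^{2/3}$, and let $w$ satisfy
\[
 C_0\,\ell\sqrt{K/\gamma}\le w\le\min\{T/2,\sqrt r\}.
\]
If
\[
 N\le\frac{c_0\,\gamma\,n\,w^2}{K\ell\log n}\,\exp\Big(\frac{(T-w)^2}{4\|\lam\|^2}\Big),
\]
then some rotation of $\diag(\lam)$ is nonnegative on $\Set$.
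\end{proposition}

\begin{proof}
We choose $\eta>0$ small in terms of $\kappa$, and then $c_0$ small and $C_0$ large in terms of $\eta$ and $\kappa$. Constants implied by $\lesssim$ depend only on $\kappa$. Put $M=\lfloor\eta w^2/(K\ell)\rfloor$.

\emph{Step 1: reserving zeros.} Since $0<T\le c_0r$, the list $\lam$ has at least $r/(2\kappa+2)$ entries of each sign. Replace by zero $M$ copies of each nonzero value, or all copies if there are fewer than $M$. Then replace further entries of one sign by zero until the resulting list $\av$ satisfies
\[
 T-w\le\Sigma\av\le T-w/2 .
\]
The number of replacements is $\lesssim KM+w\lesssim\eta w^2/\ell\le\eta r$. So enough entries are available, and $\|\av\|^2\ge r/2$. Every nonzero value in $\av$ occurs at least $M$ more times in $\lam$ than in $\av$.

\emph{Step 2: diffusion.} Let $\bA=\diag(\av)-(\Sigma\av/n)\bI$ and $\tau=(T-w)/\|\lam\|$. Then $\|\bA\|\le2\kappa$ and $\sqrt r/2\le\|\bA\|_F\le\|\lam\|$. Also $1/n\le\tau\le c_0r^{1/6}$, so Proposition~\ref{prop:diffusion} applies. Add $(\Sigma\av/n)\bI$ to the matrix it provides. The result is nonnegative on $\Set$, because $\tau\|\bA\|_F\le\Sigma\av$. Its eigenvalues $\x$ lie between the extreme entries of $\av$, and $\Sigma\x=\Sigma\av$. With both lists sorted,
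\[
 s:=\|\x-\av\|_1\lesssim\frac{c_0\gamma w^2}{K\ell}.
\]
By the choice of $c_0$ and $C_0$, we may assume that $s+\ell\le\eta\gamma M$. It remains to prove that $\x\lifts\lam$.

\emph{Step 3: rounding.} The distinct values of $\av$, which include $0$, cut its range into intervals of lengths $h_j\ge\gamma$, with $\sum_jh_j\le2\kappa$. Assign each entry of $\x$ to an interval containing it. Let $s_j$ be the sum of the distances from the entries assigned to interval $j$ to their nearest endpoints. Then $\sum_js_j\le s$.

Apply Lemma~\ref{lem:round} in each interval. We obtain $\x\lifts\y$, where each entry of $\y$ is a value of $\av$. Interval $j$ adds $\delta_j\lesssim\sqrt{\ell h_js_j}+\ell h_j$ to the sum, so
\[
 \delta:=\Sigma\y-\Sigma\x\lesssim\sqrt{\ell s}+\ell .
\]
Let $\phi_j$ be the continuous function that is $0$ below interval $j$, is $1$ above it, and is affine on it. Then
\[
 \sum_i\phi_j(y_i)-\sum_i\phi_j(x_i)=\frac{\delta_j}{h_j},
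 \qquad
 \Big|\sum_i\phi_j(x_i)-\sum_i\phi_j(a_i)\Big|\le\frac s{h_j}.
\]
For $\y$ and $\av$, these sums count the entries at or above the right endpoint of interval $j$. Hence the multiplicities of any value in $\y$ and in $\av$ differ by at most $2(s+\delta)/\gamma$, which is at most $M$ when $\eta$ is small.

\emph{Step 4: using the zeros.} By Steps 1 and 3, no nonzero value occurs more often in $\y$ than in $\lam$. Delete the nonzero entries of $\y$ from $\lam$, and call the remaining list $\z$. Its length is the number of zeros in $\y$. It has $\lesssim KM+w$ nonzero entries, so
\[
 2\sqrt\ell\,\|\z\|+2\ell\|\z\|_\infty\lesssim\sqrt\eta\,w .
\]
On the other hand $\delta\lesssim\sqrt{\ell M}\le\sqrt\eta\,w$, so $\Sigma\z=T-\Sigma\av-\delta\ge w/4$. Lemma~\ref{lem:split}(i) lifts the zeros of $\y$ to $\z$. Therefore $\x\lifts\y\lifts\lam$.
\end{proof}

\section{Poll number of a well-conditioned saddle}\label{sec:main}

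Proposition~\ref{prop:few} requires a large rank. For small rank, a simpler freezing argument is enough.

\begin{lemma}\label{lem:smallrank}
If $\bH$ is indefinite with rank $r$ and solid angle $\mu$, then $\nu(\bH)\ge cn/(r^3\mu)$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:easy}, we may assume that $n\ge Cr^3$ with $C$ large. Let $\Set$ have $N\le cn/(r^3\mu)$ elements, and put $\varepsilon=1/(4r)$. Let $\Lam_+$ be the diagonal matrix of the $p$ positive eigenvalues of $\bH$, divided by $(1+\varepsilon)^2$. Let $\Lam_-$ be the diagonal matrix of the moduli of the $q$ negative eigenvalues, divided by $(1-\varepsilon)^2$. Rescaling the first $p$ Gaussian variables and comparing densities gives
\[
 \mu(\diag(\Lam_+,-\Lam_-))\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^p\mu\le2\mu .
\]

Let $\bG$ be a standard Gaussian $n\times p$ matrix, and let $\bW_t$ be an independent Brownian motion in $\R^{n\times q}$. Put $\bV_t=\int_0^t\bP_u\,d\bW_u$, where $\bP_u$ projects onto the orthogonal complement of the directions frozen by time $u$. Here $\dd$ freezes when $\|\Lam_-^{1/2}\bV_t^\top\dd\|$ reaches $\|\Lam_+^{1/2}\bG^\top\dd\|$, and $\bV_t^\top\dd$ is constant afterwards. Thus
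\[
 \bY=\frac1n\big(\bG\Lam_+\bG^\top-\bV_1\Lam_-\bV_1^\top\big)
\]
is nonnegative on $\Set$.

Given $\bG$, the process $\bV_t^\top\dd$ is a Brownian motion in $\R^q$ run at speed $\|\bP_t\dd\|^2\le1$. By L\'evy's maximal inequality, $\dd$ freezes by time $1$ with probability at most $4\mu$. Therefore $\E\|\bW_1-\bV_1\|_F^2\le4rN\mu$. If $c$ is small, then $\|\bW_1-\bV_1\|\le\varepsilon\sqrt n/2$ with probability at least $3/4$. Since $n\ge Cr^3$, the singular values of the Gaussian matrix $(\bG,\bW_1)$ lie within $\varepsilon\sqrt n/2$ of $\sqrt n$ with probability at least $3/4$.

When both events occur, the singular values of $(\bG,\bV_1)/\sqrt n$ lie in $[1-\varepsilon,1+\varepsilon]$. Ostrowski's theorem then gives $\lam(\bY)\le\lam(\bH)$ entrywise. Raising the eigenvalues of $\bY$ produces a rotation of $\bH$ that is nonnegative on $\Set$.
\end{proof}

We can now prove the main result.

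\begin{theorem}[Poll number of a well-conditioned saddle]\label{thm:main}
Let $\kappa\ge1$. Let $\bH\in\R^{n\times n}$ be symmetric and indefinite, with rank $r$ and solid angle $\mu$. Suppose that the moduli of its nonzero eigenvalues are within a factor $\kappa$ of one another, and that $\tr\bH\ge\|\bH\|_F/\kappa$. Then, with $L=\log(2n/\mu)$,
\[
 \frac{c\,nr}{\mu L^{36}}\le\nu(\bH)\le\frac{C\,nr\log(2/\mu)}{\mu},
\]
where $c>0$ depends only on $\kappa$ and $C$ is absolute.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:easy}. Let $C_1$ be large in terms of $\kappa$. If $r\le C_1L^9$, then the lower bound follows from Lemma~\ref{lem:smallrank}. So assume that $r>C_1L^9$. In particular $r$ and $L\ge\log r$ are large. In this case we prove the bound with $L^{10}$ in place of $L^{36}$.

Scale $\bH$ so that its nonzero eigenvalues have moduli in $[1,\kappa]$. Write $\lam=\lam(\bH)$, $T=\Sigma\lam$ and $\tau=T/\|\lam\|$. Then $\sqrt r\le\|\lam\|\le\kappa\sqrt r$ and $1/\kappa\le\tau\le\sqrt r$.

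\emph{Step 1: the solid angle.} Inequality \eqref{eq:tail} gives $\mu\le e^{-c\tau^2}$, so $\tau\lesssim\sqrt L$. We claim that
\begin{equation}\label{eq:mu}
 \mu\ge c\,L^{-1/2}e^{-\tau^2/4}.
\end{equation}
Let $\theta=\tau/(2\|\lam\|)$ and $Q=\sum_i\lambda_ig_i^2/(1+2\theta\lambda_i)$. Note that $\theta\lesssim\sqrt{L/r}$ is small. A Gaussian change of measure gives
\[
 \mu=\prod_i(1+2\theta\lambda_i)^{-1/2}\ \E\big[e^{\theta Q}\,\mathbf 1_{\{Q<0\}}\big].
\]
By Taylor expansion, the logarithm of the product is $-\tau^2/4+O(\tau^3/\sqrt r)$, and the error term is bounded. The variable $Q$ has mean $O(\tau^2)$ and variance of order $r$. The Berry--Esseen theorem gives
\[
 \Prob(-1/\theta<Q<0)\ge c/\tau-C/\sqrt r\ge c'L^{-1/2}.
\]
This proves \eqref{eq:mu}.

\emph{Step 2: reduction to few values.} Let $\Set$ have $N\le n^2/\mu$ elements. Take $\ell=2L\ge\log(2N)$ and $K=2\lceil L^2\rceil$. Cover $[-\kappa,-1]\cup[1,\kappa]$ by at most $K$ subintervals of length $\lesssim1/K$, and assign each nonzero entry of $\lam$ to one of them. Use Lemma~\ref{lem:split}(iii) to replace the entries in each subinterval by a common value. By the Cauchy--Schwarz inequality, the sum falls by $\lesssim\sqrt{\ell r/K}$.

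Next, while two of the values differ by less than $\gamma=K^{-2}$, merge them by the same lemma. There are at most $K$ merges, and each lowers the sum by at most $4\gamma\sqrt{\ell r}$. Altogether each entry moves by $\lesssim1/K$. We obtain a list $\lam'\lifts\lam$ with $r$ nonzero entries, whose moduli lie in $[1,\kappa]$. These entries take at most $K$ values, separated by at least $\gamma$. With $T'=\Sigma\lam'$,
\[
 0\le T-T'\lesssim\sqrt{r/L},\qquad\|\lam'\|\le(1+C/K)\|\lam\| .
\]

\emph{Step 3: conclusion.} Put $w=\sqrt{r/L}$. We have $T'\lesssim\sqrt{rL}$, $\ell\sqrt{K/\gamma}\lesssim L^4$ and $T\ge\sqrt r/\kappa$. Since $r>C_1L^9$, the list $\lam'$ and the number $w$ meet the conditions of Proposition~\ref{prop:few}. Moreover $(T'-w)/\|\lam'\|\ge\tau-C/\sqrt L$. Using $\tau\lesssim\sqrt L$ and \eqref{eq:mu}, we get
\[
 \frac{\gamma nw^2}{K\ell\log n}\exp\Big(\frac{(T'-w)^2}{4\|\lam'\|^2}\Big)
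 \ge\frac{c\,nr}{L^9}\,e^{\tau^2/4}\ge\frac{c'\,nr}{\mu L^{10}} .
\]
So if $N$ is at most a small multiple of $nr/(\mu L^{10})$, then some rotation of $\diag(\lam')$ is nonnegative on $\Set$. As $\lam'\lifts\lam$, some rotation of $\bH$ is nonnegative on $\Set$ as well.
\end{proof}

\section{Poll number of the standard saddles}\label{sec:standard}

In this section, we return to Example~\ref{ex:standard} and allow every value of the trace. We begin with a construction, which shows that the hypothesis on the trace in Theorem~\ref{thm:main} cannot be dropped. It uses Kashin's theorem \cite{Kashin}: there is an absolute $c_1>0$ such that $\R^n$ has two orthonormal bases whose $2n$ vectors $\vv_j$ satisfy $\sum_j|\vv_j^\top\y|\ge c_1\sqrt n\,\|\y\|$ for all $\y$.

\begin{proposition}\label{prop:kashin}
Let $\bH$ be indefinite with all eigenvalues of modulus at least $1$. Put $\Theta=\max\{1,\tr\bH\}$. If $k$ is an integer with $4\Theta^2/c_1^2<k\le n$, then $\nu(\bH)\le n+4nk$.
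\end{proposition}

\begin{proof}
Let $t=c_1\sqrt n/(2\Theta)$. Let $\Set$ consist of $\ee_1,\dots,\ee_n$ and the normalizations of the nonzero vectors $\ee_i\pm t\vv_j$, for $i\le k$ and $j\le2n$. Suppose that a rotation $\bY$ of $\bH$ is nonnegative on $\Set$. For $i\le k$,
\[
 2t\,|\vv_j^\top\bY\ee_i|\le Y_{ii}+t^2\vv_j^\top\bY\vv_j .
\]
Sum over $j$ and use $\|\bY\ee_i\|\ge1$. This gives $2tc_1\sqrt n\le2nY_{ii}+2t^2\Theta$, that is, $Y_{ii}\ge c_1^2/(4\Theta)$. The other diagonal entries are nonnegative. Hence $\tr\bH\ge kc_1^2/(4\Theta)>\Theta$, a contradiction.
\end{proof}

The next lower bound loses no logarithm. It starts from the extreme-point argument of Barvinok \cite{Barvinok} and Pataki \cite{Pataki}. It then follows Spencer's halving scheme \cite{Spencer}, with the walk of \cite{LM} run on a set of matrices.

\begin{proposition}\label{prop:fourth}
If $T=p-q>0$, then $\nu(\bJ_{p,q})\ge cT^4$.
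\end{proposition}

\begin{proof}
Let $\Set$ have $N\ge1$ elements. Call an eigenvalue \emph{fractional} if it lies in $(-1,1)$. Let $\bX$ be an extreme point of the set of symmetric matrices with $\|\bX\|\le1$, $\tr\bX=0$ and $\dd^\top\bX\dd=0$ for all $\dd\in\Set$. Suppose that it has $m$ fractional eigenvalues. No nonzero symmetric matrix supported on their eigenspaces can satisfy the $N+1$ linear equations. So $m(m+1)/2\le N+1$, and $m\le2\sqrt N$.

We claim that, if $m\ge4$, the number of fractional eigenvalues can be reduced to at most $m/2$, keeping $\|\bX\|\le1$ and keeping $\bX$ nonnegative on $\Set$. The trace grows by at most $bm$, where
\[
 t=128/m,\qquad b^2=2t\log(2+32N/m^2).
\]

To prove this, replace each fractional eigenvalue $x$ by $\min\{x+b,1\}$, and call the result $\bX'$. Let $\bP$ project onto the span of the eigenvectors of $\bX'$ with fractional eigenvalues. Then $\bX'-\bX-b\bP$ is positive semidefinite. Let $\mathcal K$ be the compact convex set of symmetric matrices $\bY=\bP\bY\bP$ such that
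\[
 \|\bX'+\bY\|\le1,\qquad\tr\bY=0,\qquad
 \dd^\top\bY\dd\ge-b\|\bP\dd\|^2\quad\text{for all }\dd\in\Set\text{ with }\bP\dd\ne\zero .
\]
For every $\bY\in\mathcal K$, the matrix $\bX'+\bY$ is nonnegative on $\Set$.

Start at $\bY_0=\zero$. Run a Brownian motion, for the Frobenius norm, in the smallest face of $\mathcal K$ containing the current point. When it reaches the relative boundary of that face, continue in the same way. The dimension $f_u$ of the face at time $u$ is nonincreasing, so
\[
 t\,\E f_t\le\E\int_0^tf_u\,du=\E\|\bY_t\|_F^2\le4m .
\]
Thus $\E f_t\le m^2/32$. Each $\dd^\top\bY_u\dd/\|\bP\dd\|^2$ is a martingale whose quadratic variation grows at rate at most $1$. So the number $j$ of directions whose inequality is tight at time $t$ satisfies $\E j\le Ne^{-b^2/(2t)}\le m^2/32$.

If $\bX'+\bY_t$ has $m'$ fractional eigenvalues, then perturbing on their eigenspaces shows that $f_t\ge m'(m'+1)/2-1-j$. Some outcome therefore has $m'^2\le m^2/8+2\le m^2/4$. This proves the claim.

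Repeat the step until $m\le3$, and then raise the remaining fractional eigenvalues to $1$. For $m\le2\sqrt N$ we have $bm\lesssim m^{1/4}N^{1/8}$, and $m$ is at least halved each time. We end with a matrix that is nonnegative on $\Set$, has eigenvalues $\pm1$, and has trace $\lesssim N^{1/4}$. If $N\le cT^4$, this trace is at most $T$. Raising some eigenvalues from $-1$ to $1$ then gives a rotation of $\bJ_{p,q}$.
\end{proof}

\begin{theorem}[Poll number of the standard saddles]\label{thm:standard}
Let $p,q\ge1$, $n=p+q$ and $T=p-q$. Write $\nu=\nu(\bJ_{p,q})$ and $\mu=\mu(\bJ_{p,q})$. The following hold with absolute constants.
\begin{enumerate}[(i)]
\item If $T<0$, then $p+1\le\nu\le2p+1$.
\item If $0\le T\le\sqrt n$, then
\[
 c\max\Big\{n,\ \frac{nT^2}{\log^2n},\ T^4\Big\}\le\nu\le Cn(1+T^2).
\]
\item If $T\ge\sqrt n$, then
\[
 c\max\Big\{T^4,\ \frac{n^2}{\mu\log^{36}(2n/\mu)}\Big\}\le\nu\le\frac{Cn^2\log(2/\mu)}{\mu}.
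\]
\end{enumerate}
In particular, $\nu$ has order $n$ when $T=0$. It has order $n^2$ when $T/\sqrt n$ lies between two positive constants.
\end{theorem}

\begin{proof}
Any $p$ vectors can be rotated into the positive eigenspace, so $\nu\ge p+1$ in all cases. Also, if $T/\sqrt n$ is bounded above, then $\mu$ is bounded away from zero. This follows from the central limit theorem for large $n$, and from $\mu>0$ in the finitely many other cases.

(i) Here $2p+1\le n$. Let $\bP$ project onto the positive eigenspace. For any $2p+1$ orthonormal vectors, the values $\dd^\top\bJ_{p,q}\dd=2\|\bP\dd\|^2-1$ have sum at most $2p-(2p+1)<0$.

(ii) Let $\Theta=\max\{1,T\}$ and $k=\lfloor4\Theta^2/c_1^2\rfloor+1$. If $k\le n$, the upper bound is Proposition~\ref{prop:kashin}. Otherwise $n\lesssim1+T^2$, and Proposition~\ref{prop:easy} gives $\nu\lesssim n^2\lesssim n(1+T^2)$.

The first lower bound follows from $p\ge n/2$, and the third from Proposition~\ref{prop:fourth}. The second follows from the first unless $T\ge C\log n$ with $C$ large. In that case, apply Proposition~\ref{prop:few} to sets of at most $n^2$ directions, with $r=n$, $\kappa=\gamma=1$, $K=2$, $\ell=\log(2n^2)$ and $w=T/2$.

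(iii) Apply Proposition~\ref{prop:fourth}, and Theorem~\ref{thm:main} with $\kappa=1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

At a well-conditioned saddle whose trace is not small, guaranteeing descent in every orientation takes about $nr/\mu$ directions. The cosine measure does not determine this number. All the standard saddles have cosine measure $1/\sqrt2$, yet they need at most three directions when $p=1<q$, order $n$ when $p=q$, order $n^2$ when $p-q$ has order $\sqrt n$, and exponentially many when $q=1$.

Several questions remain. The exponent $36$ has not been optimized. Because of it, the lower bound of Theorem~\ref{thm:main} improves on $1/\mu$ only when $\log(1/\mu)$ is below a small power of $n$. We also do not know whether the factor $\log^2n$ in Theorem~\ref{thm:standard}(ii) can be removed.

Our results do not determine the poll number of a general Hessian with small trace, or of one whose nonzero eigenvalues lie on very different scales. In the second case the rank must be replaced by a suitable effective rank. Proposition~\ref{prop:diffusion} makes no assumption on conditioning and may be useful there. Finally, the poll number can be defined at any point of any function, and it would be interesting to estimate it at critical points whose leading term has degree greater than two.

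\end{document}
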